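\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Zero-Counting Proof of the Error Bound for the Hermite Approximation of Caputo Fractional Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise Hermite interpolation of degree $p$ approximates the Caputo derivative of order $\alpha\in(0,1)$ with accuracy of order $p+1-\alpha$. Hou, Ma, Ying and Li proved this, with an explicit constant, as the basis of their Hermite Neural Solver. Their argument combines the pointwise interpolation remainder with an integration by parts that produces a non-integrable weight. In this paper, we prove the same bound, with the same constant and hypotheses, without either step. Specifically, we apply Rolle's theorem directly to the quantity to be estimated, which evaluates the error on each time interval exactly. Afterward, a telescoping sum and Euler's Beta integral give the two terms of the constant. The proof is self-contained and never differentiates the kernel. It also identifies the best possible constant.
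\end{abstract}

\section{Introduction}
Time-fractional partial differential equations describe processes whose evolution depends on their whole past \cite{Podlubny}. The memory is usually expressed by a Caputo derivative, which has to be discretized both in classical solvers and in neural network solvers such as fPINNs \cite{Pang}. The most common choice is the L1 scheme, which rests on piecewise linear interpolation and has order $2-\alpha$ \cite{SunWu,LinXu}. Hou et al.\ \cite{HNS} replaced linear interpolation by Hermite interpolation of degree $p$ in their Hermite Neural Solver (HNS). Their main theorem \cite[Theorem 2]{HNS} is an explicit error bound of order $p+1-\alpha$.

The proof in \cite{HNS} is the only one known to us for general $p$. It extends a standard analysis of the L1 scheme \cite{SunGao}, in which one integrates by parts and then inserts a pointwise bound for the interpolation error. Del Teso and P\l ociniczak \cite{dTP} followed the same route for H\"older continuous functions. Diethelm \cite{Diethelm} studied the piecewise linear scheme as a quadrature rule for finite-part integrals. Bui-Thanh et al.\ \cite{BVK} obtained exact errors for unweighted Hermite quadrature by repeated integration by parts. The work closest to ours in method is that of P\l ociniczak \cite[Theorem 1]{Plociniczak}. For $p=1$, he kept the original kernel, used a Taylor expansion to write the leading part of the error as a positive combination of values of $u''$, and found the asymptotically best constant.

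The pointwise interpolation error is only an intermediate object in the usual route, and its formula is itself proved by Rolle's theorem. The integration by parts serves only to make that formula applicable. It is therefore natural to apply Rolle's theorem to the error of the fractional derivative instead.

In this paper, we do so by a \textbf{zero-counting argument}. Its two ingredients are classical. The first is to subtract a multiple of a polynomial so that a remainder functional vanishes, as in the textbook proof of the interpolation remainder \cite{SuliMayers} and in Popoviciu's theory of remainders of simple form \cite{Popoviciu}. The second is that orthogonality to a Chebyshev system forces zeros \cite{KarlinStudden}. We need only a system of two functions, and we prove that case where it is used. Our contributions are the following:
\begin{itemize}
\item The bound of \cite{HNS} is proved in full, without an interpolation remainder formula, integration by parts, or a limit at the singularity.
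\item The same argument gives an exact error formula and the best constant for every degree, and it applies to graded meshes.
\end{itemize}

\section{Preliminaries}
\subsection{Time-Fractional Derivative}
Throughout, functions are real-valued and $0<\alpha<1$.
\begin{definition}
The Caputo derivative of order $\alpha$ of $u\in C^1[0,T]$ is
\begin{equation}
{}_0^C D_t^\alpha u(t)=\frac{1}{\Gamma(1-\alpha)}\int_0^t \frac{u'(\tau)}{(t-\tau)^{\alpha}}\,d\tau,\qquad 0<t\le T.
\end{equation}
\end{definition}
We use the nodes $t_k=k\Delta t$, $0\le k\le N$, with $\Delta t=T/N$. We fix $n\in\{1,\dots,N\}$ and write
\begin{equation}
K(t)=(t_n-t)^{-\alpha},\qquad 0\le t<t_n.
\end{equation}
This kernel is positive, integrable and strictly increasing.

\subsection{Hermite Interpolation}
The scheme of \cite{HNS} imposes the same number $m\ge1$ of conditions at both ends of each interval, so its degree is $p=2m-1$.
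\begin{definition}
The piecewise Hermite interpolant $H_p$ of $u$ is, on each $[t_{k-1},t_k]$, the polynomial of degree at most $p$ such that $u-H_p$ and its first $m-1$ derivatives vanish at both endpoints.
\end{definition}
We count a point as $r$ zeros of $f$ if $f,f',\dots,f^{(r-1)}$ vanish there. In place of a formula for $u-H_p$, we use only the following form of Rolle's theorem.
\begin{theorem}[Rolle]\label{thm:rolle}
If $f\in C^p[a,b]$ has at least $p+1$ zeros in $[a,b]$, counted in this way, then $f^{(p)}$ vanishes at some point of $[a,b]$.
\end{theorem}
Indeed, if the zeros lie at $d$ distinct points, differentiation removes one zero at each point and creates at least $d-1$ zeros between them. Each differentiation therefore loses at most one zero.

\paragraph{Hermite Approximation of the Caputo Derivative}
The approximation of \cite{HNS} and its error are
\begin{align}
D_t^\alpha u(t_n)&=\frac{1}{\Gamma(1-\alpha)}\sum_{k=1}^n\int_{t_{k-1}}^{t_k}H_p'\,K\,dt,\\
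R(u(t_n))&={}_0^C D_t^\alpha u(t_n)-D_t^\alpha u(t_n)
=\frac{1}{\Gamma(1-\alpha)}\sum_{k=1}^n\int_{t_{k-1}}^{t_k}(u-H_p)'\,K\,dt.\label{eq:R}
\end{align}
The case $p=1$ is the L1 scheme.

\section{Methodology}
\subsection{A Review of the Existing Proof}
The argument of \cite[Appendix A]{HNS} has four steps.
\begin{enumerate}
\item[(i)] It quotes the pointwise formula for $u-H_p$, whose standard proof uses an auxiliary function and Theorem \ref{thm:rolle}.
\item[(ii)] It integrates \eqref{eq:R} by parts, which replaces $K$ by the non-integrable weight $\alpha(t_n-t)^{-1-\alpha}$. Step (i) is needed here to see that the boundary term at $t_n$ vanishes and that the new integral converges.
\item[(iii)] It inserts the formula of step (i) and bounds the integrals over the first $n-1$ intervals.
\item[(iv)] It evaluates a Beta integral on the last interval.
\end{enumerate}

\subsection{Error Analysis by Counting Zeros}
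We prove the following statement, which is \cite[Theorem 2]{HNS}.
\begin{theorem}\label{thm:main}
For every $u\in C^{p+1}[0,T]$,
\begin{equation}\label{eq:main}
|R(u(t_n))|\le\frac{1}{(p+1)!\,\Gamma(1-\alpha)}
\left[\frac{1}{2^{p+1}}+\alpha\frac{\Gamma(\frac{3+p}{2})\Gamma(\frac{1-2\alpha+p}{2})}{\Gamma(2-\alpha+p)}\right]
\max_{[0,t_n]}|u^{(p+1)}|\;\Delta t^{p+1-\alpha}.
\end{equation}
\end{theorem}
Appendix \ref{app:proof} contains the complete proof. The idea is as follows. On each interval, $(u-H_p)'$ has $p-1$ zeros at the endpoints, two fewer than Theorem \ref{thm:rolle} requires. It is also orthogonal to the constant $1$. Subtracting a suitable polynomial preserves both properties and makes it orthogonal to $K$ as well. The two orthogonality relations supply the two missing zeros.

\begin{remark}
This single use of Rolle's theorem replaces both (i) and (ii). It adds to the standard proof of (i) only a short sign argument, and every integral in it is that of a continuous function against an integrable one. Steps (iii) and (iv) account for the two summands in \eqref{eq:main}, and we keep this division from \cite{HNS}. The original proof is already short, and for a reader who takes (i) for granted the two have similar length. What is saved is an intermediate theorem and the passage to a non-integrable weight.
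\end{remark}

\section{Results}
In this section, we record two consequences of the argument. Neither is needed for Theorem \ref{thm:main}, and both are proved in Appendix \ref{app:add}.

\subsection{Exact error and best constant}
\begin{theorem}\label{thm:exact}
For every $u\in C^{p+1}[0,T]$ there is $\xi\in[0,t_n]$ such that
\begin{equation}\label{eq:exact}
R(u(t_n))=\frac{(-1)^{m+1}C_n\,u^{(p+1)}(\xi)}{(p+1)!\,\Gamma(1-\alpha)}\,\Delta t^{p+1-\alpha},
\qquad
C_n=\sum_{j=0}^{n-1}\int_0^1\frac{[s^m(1-s)^m]'}{(j+s)^{\alpha}}\,ds>0.
\end{equation}
Moreover, $C_n$ is the smallest number that can replace the bracket in \eqref{eq:main}.
\end{theorem}
For $p=1$, the behavior of the best constant as $n\to\infty$ was determined in \cite{Plociniczak}. As a check in the cubic case, take $n=1$, $\Delta t=1$ and $u=t^4$. Then $H_3=2t^3-t^2$, and differentiating term by term gives
\[
R(u(1))=\frac{24}{\Gamma(5-\alpha)}-\frac{12}{\Gamma(4-\alpha)}+\frac{2}{\Gamma(3-\alpha)}
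=-\frac{2\alpha(1-\alpha)}{\Gamma(5-\alpha)}.
\]
This agrees with \eqref{eq:exact}, since $C_1=2\alpha\,\Gamma(2-\alpha)/\Gamma(5-\alpha)$.

\subsection{Graded meshes}
The bound \eqref{eq:main} remains true, with $\Delta t=t_n-t_{n-1}$, on any mesh $0=t_0<\dots<t_n$ in which no step is longer than the last. In particular, it holds at every node $t_n>0$ of the graded mesh $t_k=T(k/N)^r$, $r\ge1$.

\section{Conclusion and Discussion}
We have proved the error bound behind the HNS by counting zeros on each time interval. The count uses only the integrability and strict monotonicity of the kernel, so the singular interval needs no special treatment until its weight is computed. The power law enters only in the value of the constant.

Like the original theorem, our results concern the truncation error for $u\in C^{p+1}[0,T]$. They do not cover solutions that behave like $t^\alpha$ near the origin, or the error of training a network.

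\appendix
\section{Approximation Error of the Hermite Scheme}\label{app:proof}
\noindent\textbf{Theorem \ref{thm:main}} (restated with $p=2m-1$). \emph{For every $u\in C^{2m}[0,T]$,}
\[
|R(u(t_n))|\le\frac{1}{(2m)!\,\Gamma(1-\alpha)}
\left[\frac{1}{4^{m}}+\alpha\frac{\Gamma(m+1)\Gamma(m-\alpha)}{\Gamma(2m+1-\alpha)}\right]
\max_{[0,t_n]}|u^{(2m)}|\;\Delta t^{2m-\alpha}.
\]

\begin{proof}
\emph{One interval.} Let $[a,b]=[t_{k-1},t_k]$, with midpoint $\mu$, and put $w(t)=(t-a)^m(b-t)^m$. The derivative $w'$ is positive on $(a,\mu)$ and odd about $\mu$, and $K$ is strictly increasing. Hence
\begin{equation}\label{eq:c}
c_k:=-\int_a^b w'K\,dt=\int_a^{\mu}w'(t)\,\bigl[K(a+b-t)-K(t)\bigr]\,dt>0.
\end{equation}
We can therefore choose $\lambda$ so that $f=(u-H_p-\lambda w)'$ satisfies $\int_a^b fK\,dt=0$. Also $\int_a^b f\,dt=0$, because $u-H_p$ and $w$ vanish at $a$ and $b$.

It follows that $f$ vanishes at two distinct points of $(a,b)$. Otherwise, having integral zero, it would vanish at exactly one point $z\in(a,b)$ and change sign there. The product $f\cdot(K-K(z))$ would then have one strict sign on $(a,b)\setminus\{z\}$, although its integral is zero.

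In addition, $f$ has $m-1$ zeros at each endpoint, which makes $2m$ in all. By Theorem \ref{thm:rolle}, the function $f^{(2m-1)}=u^{(2m)}-(-1)^m(2m)!\,\lambda$ vanishes at some $\xi_k\in[a,b]$. Thus
\begin{equation}\label{eq:cell}
\int_{t_{k-1}}^{t_k}(u-H_p)'K\,dt=-\lambda c_k=\frac{(-1)^{m+1}}{(2m)!}\,c_k\,u^{(2m)}(\xi_k).
\end{equation}

\emph{The constant.} By \eqref{eq:R} and \eqref{eq:cell}, it remains to bound $c_1+\dots+c_n$. For $k<n$, the bracket in \eqref{eq:c} is at most $K(t_k)-K(t_{k-1})$, and $\int_a^\mu w'\,dt=(\Delta t/2)^{2m}$. These bounds telescope:
\begin{equation}\label{eq:history}
c_1+\dots+c_{n-1}\le(\Delta t/2)^{2m}K(t_{n-1})=4^{-m}\Delta t^{2m-\alpha}.
\end{equation}
For $k=n$, put $t=t_n-s\Delta t$ in the definition of $c_n$. Euler's formula $\int_0^1s^{x-1}(1-s)^{y-1}ds=\Gamma(x)\Gamma(y)/\Gamma(x+y)$, valid for $x,y>0$, gives
\begin{equation}\label{eq:last}
\begin{aligned}
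\frac{c_n}{\Delta t^{2m-\alpha}}
&=m\int_0^1\bigl[s^{m-1-\alpha}(1-s)^m-s^{m-\alpha}(1-s)^{m-1}\bigr]ds\\
&=\bigl[m-(m-\alpha)\bigr]\frac{\Gamma(m+1)\Gamma(m-\alpha)}{\Gamma(2m+1-\alpha)}.
\end{aligned}
\end{equation}
Equations \eqref{eq:history} and \eqref{eq:last} give the two terms of the stated constant.
\end{proof}

\section{Additional results}\label{app:add}
\subsection{Exact error and best constant}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
The $c_k$ are positive and $u^{(2m)}$ is continuous. By the intermediate value theorem, $\sum_k c_ku^{(2m)}(\xi_k)=u^{(2m)}(\xi)\sum_k c_k$ for some $\xi\in[0,t_n]$. Putting $t=t_k-s\Delta t$ and $j=n-k$ in the definition of $c_k$ shows that $\sum_kc_k=C_n\Delta t^{2m-\alpha}$. Now \eqref{eq:R} and \eqref{eq:cell} give \eqref{eq:exact}. So \eqref{eq:main} holds with $C_n$ in place of the bracket, and it is then an equality for $u=t^{p+1}$.
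\end{proof}

\subsection{Graded meshes}
Equations \eqref{eq:c} and \eqref{eq:cell} do not use the spacing of the nodes, and \eqref{eq:last} involves only the last step $\Delta t=t_n-t_{n-1}$. If no earlier step is longer, then $\int_a^\mu w'\,dt\le(\Delta t/2)^{2m}$ on every interval, while still $K(t_{n-1})=\Delta t^{-\alpha}$. Hence \eqref{eq:history} holds, and so does \eqref{eq:main}.

\end{document}
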